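# Truncation error of signature hedging with temporary and permanent market impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We quantify how market impact changes the accuracy of signature-based hedging. In a driftless Bachelier model with a mean-quadratic variation criterion, a trader projects her payoff on the time-augmented signature of order $M$ and hedges the projection optimally. Without frictions, her loss is of order $M^{-3/2}$ for European, Asian and floating-strike look-back calls, and $M^{-1/2}$ for one-touch options. Under purely temporary impact, the order becomes $M^{-7/2}$ for the European call and $M^{-13/6}$ for the Asian call, with explicit constants, but it does not change for the look-back and the one-touch. Permanent impact can undo the gain: for the at-the-money European call and every sufficiently small positive permanent impact, the loss lies between multiples of $M^{-3/2}$ and $M^{-3/2}\log M$.

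**Keywords:** path-signatures, market frictions, path-dependent options, Wiener chaos, rates of convergence.

## 1 Introduction

Hedging a path-dependent option in an illiquid market is a non-Markovian control problem. Abi Jaber, Hainaut and Motte (2025) treat it in two steps, in the model of Almgren and Li (2016). They regress the payoff on the signature truncated at order $M$, and then solve the control problem for the regressed payoff through Riccati equations. For a European call and $M=5$, they observe that the hedge is poor in a frictionless market and accurate once impact is present. They attribute this to the smoothing effect of impact, and go on to apply the method to Asian, one-touch and look-back options.

The available theory does not measure this effect. Signature hedging goes back to Lyons, Nejad and Perez Arribas (2020). Bank et al. (2025) and Aqsha, Bank and Sánchez-Betancourt (2026) prove the convergence of signature controls. Abi Jaber, Attal and Sotnikov (2026) obtain local Riccati expansions for a class of control problems. On the quantitative side, Horvath et al. (2026) find optimal $L^2$ rates for smooth functionals of diffusions and list barriers among the open cases. Abi Jaber, Bastide, Pécheul and Rey (2026) obtain rates for signature series whose coefficients satisfy a growth condition. These rates concern the approximation of a functional, not the loss of a trader who faces frictions.

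We ask the following question: *for which payoffs, and by how much, does market impact improve the rate of convergence in $M$?* We measure the error by the loss in the trader's criterion for the true payoff. For the four contracts tested by Abi Jaber, Hainaut and Motte (2025), in the driftless model, its exact orders are:

| Payoff | No frictions | Temporary impact only |
|---|---|---|
| European call | $M^{-3/2}$ | $M^{-7/2}$ |
| Asian call | $M^{-3/2}$ | $M^{-13/6}$ |
| Floating-strike look-back call | $M^{-3/2}$ | $M^{-3/2}$ |
| One-touch | $M^{-1/2}$ | $M^{-1/2}$ |

Our starting point is the finding of Bank, Soner and Voß (2017) that a trader facing temporary impact reacts to an average of her expected future deltas. We observe that the underlying averaging operator and its adjoint both raise the signature order by at most one. The operator therefore almost commutes with truncation, and the frictional loss is governed by the frictionless error of another payoff. That payoff is smoother than the original one for European and Asian options. It is not smoother for the two options on an extremum, whose singularity is already present before maturity.

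Our contributions are the following.

- **A general formula under temporary impact.** Theorem 5.1 makes this reduction precise for every square-integrable payoff.
- **Sharp rates under temporary impact.** Theorem 5.3 gives the last column of the table, with exact constants for European and Asian calls and digitals. No trading speed that is linear in the price signature of the same order achieves a better rate, even with time-dependent coefficients.
- **Loss of the gain under permanent impact.** Theorem 5.5 treats the nonlinear problem for the at-the-money European call. For positive permanent impact below an explicit bound, the scheme converges, but its exponent falls from $7/2$ back to $3/2$. The parameters of Abi Jaber, Hainaut and Motte (2025) satisfy this bound.

Throughout, the regression is exact and is made under the law of the unaffected price. We do not study Monte Carlo errors or the truncation of the Riccati system.

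Section 2 presents the model and Section 3 recalls the link between signatures and Wiener chaos. Section 4 establishes the frictionless benchmark. Section 5 contains the main results, which Section 6 illustrates. The longer proofs are in Section 7.

## 2 Bachelier model and the signature scheme

Let $W$ be a Brownian motion with its augmented filtration $(\mathcal F_t)$, and let $\|\cdot\|$ be the norm of $L^2(\Omega)$. The letters $c,C$ denote positive constants that may depend on the model and the payoff, but not on $M$ or on the strategy. We write $u_M\asymp v_M$ if $cv_M\le u_M\le Cv_M$ for large $M$.

### 2.1 The criterion

The maturity is $1$ and the unaffected price is $W$. Let $\mathcal A$ be the space of progressively measurable trading speeds with $\mathbb E\int_0^1\theta_t^2dt<\infty$. For a fixed $X_0\in\mathbb R$, the inventory and the impacted price are
$$X^\theta_t=X_0+\int_0^t\theta_r\,dr,\qquad P^\theta_t=W_t+\nu(X_t^\theta-X_0).$$
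Trades are executed at $P^\theta+\eta\theta$. Here $\eta>0$ is the temporary impact and $\nu\ge0$ the permanent impact.

Let $\Delta^H$ be the frictionless delta of a payoff $H$, and let $\lambda>0$ be the risk aversion. Up to an additive constant, the mean-quadratic variation criterion is (Abi Jaber, Hainaut and Motte, 2025, Section 5)
$$J_H(\theta)=-\mathbb E\int_0^1\ell\big(\theta_t,\,X^\theta_t-\Delta^H_t(P^\theta)\big)dt,\qquad \ell(a,y)=\eta a^2-\nu ay+\frac\lambda2y^2. \tag{2.1}$$
When $\nu=0$, we allow any $H\in L^2(\mathcal F_1)$, with $H=\mathbb EH+\int_0^1\Delta^H_tdW_t$. When $\nu>0$, we only use European payoffs, whose deltas are functions of $(t,P^\theta_t)$. We set
$$\kappa=\sqrt{\frac{\lambda}{2\eta}},\qquad \alpha=\frac{\nu}{2\eta},\qquad \mathcal L_H(\theta)=\sup_{\mathcal A}J_H-J_H(\theta).$$

**Remark 2.1 (Units).** A model with maturity $T$, volatility $\sigma$ and nominal $N$ reduces to this one, with $(\eta,\nu,\lambda)$ replaced by $\big(\eta N\sigma^{-1}T^{-3/2},\ \nu N\sigma^{-1}T^{-1/2},\ \lambda N\sigma T^{1/2}\big)$.

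### 2.2 The scheme and its loss

Let $\mathcal S_M$ be the span of the coordinates of order at most $M$ of the Stratonovich signature of $(t,W_t)_{t\le1}$. Let $\Pi_M$ be the orthogonal projection on $\mathcal S_M$. The regressed payoff is $H_M=\Pi_MH$.

Without frictions, the trader holds $\Delta^{H_M}$ instead of $\Delta^H$ and loses
$$L^0_M=\frac\lambda2\|H-H_M\|^2 .$$
With $\eta>0$ and $\nu=0$, she uses the maximizer $\theta^{H_M}$ of $J_{H_M}$ and loses
$$L_M=\mathcal L_H(\theta^{H_M}).$$

### 2.3 The payoffs

Let $\phi$ be the standard normal density and $h_n$ the associated orthonormal Hermite polynomials.

**Definition 2.2.** A sequence $(a_n)$, or the function $\varphi=\sum a_nh_n$, has *index $s>0$ and constant $c_*>0$* if
$$a_n^2=O(n^{-s-1})\qquad\text{and}\qquad\sum_{n>N}a_n^2\sim c_*N^{-s}.$$

In that case, summation by parts gives
$$\sum_{n>N}n^{-r}a_n^2\sim\frac{s}{s+r}\,c_*N^{-s-r},\qquad r>0. \tag{2.2}$$

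**Example 2.3.** For $n\ge2$, the call $(z-k)_+$ has $a_n=\phi(k)h_{n-2}(k)/\sqrt{n(n-1)}$, and the digital $\mathbb 1_{\{z>k\}}$ has $a_n=\phi(k)h_{n-1}(k)/\sqrt n$. By Szegő (1975, Section 8.22),
$$\pi\sqrt n\,\phi(k)h_n(k)^2=\cos^2(k\sqrt n-n\pi/2)+o(1).$$
Grouping consecutive terms shows that the call has index $3/2$ and constant $\phi(k)/(3\pi)$. The digital has index $1/2$ and constant $\phi(k)/\pi$.

We consider four types of payoff, each with an exponent $s$:

- *European:* $H=\varphi(W_1)$, where $\varphi$ has index $s$ and constant $c_*$;
- *Asian:* $H=\varphi\big(\sqrt3\int_0^1W_tdt\big)$, with $\varphi$ as above;
- *one-touch:* $H=\mathbb 1_{\{\max_{[0,1]}W\ge b\}}$ with $b>0$, and $s=1/2$;
- *look-back:* $H=W_1-\min_{[0,1]}W$, and $s=3/2$.

## 3 Reminder on signatures and Wiener chaos

Every $H\in L^2(\mathcal F_1)$ is an orthogonal sum $\sum_nI_n(f_n)$, where
$$I_n(f)=\int_{0<t_1<\dots<t_n<1}f(t_1,\dots,t_n)\,dW_{t_1}\cdots dW_{t_n},\qquad \|I_n(f)\|=\|f\|_{L^2}.$$
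We write $\pi_nH=I_n(f_n)$ and $\pi_{>N}=\sum_{n>N}\pi_n$. We also view the kernel $f_n$ as a function of the gaps $g_i=t_{i+1}-t_i$, $0\le i\le n$, where $t_0=0$ and $t_{n+1}$ is the maturity. In words, the letter $\mathbf 1$ stands for time and $\mathbf 2$ for the price.

The following link is known; see Dupire and Tissot-Daguette (2022), Chevyrev et al. (2026) and Horvath et al. (2026).

**Lemma 3.1.** *$\mathcal S_M$ consists of the sums $\sum_{n\le M}I_n(f_n)$ in which $f_n$ is a polynomial of degree at most $M-n$.*

*Proof.* The Itô–Stratonovich correction of a word involves only shorter words, so both signatures span $\mathcal S_M$. The Itô coordinate of $\mathbf 1^{k_0}\mathbf 2\mathbf 1^{k_1}\cdots\mathbf 2\mathbf 1^{k_n}$ is $I_n(\prod_ig_i^{k_i}/k_i!)$. ∎

We also need a Jackson inequality, which is classical on each simplex (Braess and Schwab, 2000). Let $\mathcal S_M(T)$ be the analogue of $\mathcal S_M$ for maturity $T$. Suppose that the kernels of $F\in L^2(\mathcal F_T)$ are the restrictions to $\{\sum g_i=T\}$ of functions $f_n\in C^1([0,\infty)^{n+1})$, and put
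$$\mathcal D_T(F)=\sum_n\int_{0<t_1<\dots<t_n<T}\ \sum_{i=0}^ng_i(\partial_if_n)^2\,dt .$$

**Lemma 3.2.** *We have $\operatorname{dist}(F,\mathcal S_M(T))^2\le\|\pi_{>M/2}F\|^2+2TM^{-2}\mathcal D_T(F)$.*

*Proof.* Let $\partial_{ij}=\partial_i-\partial_j$. On the simplex, the operator $-\sum_{i<j}\partial_{ij}g_ig_j\partial_{ij}$ has eigenvalue $k(k+n)$ on the orthogonal polynomials of degree $k$. Integration by parts produces no boundary term, since $g_ig_j\partial_{ij}$ is tangent to every face. By Bessel's inequality, the components $f_n^{(k)}$ of degree $k$ satisfy
$$\sum_kk(k+n)\|f_n^{(k)}\|_{L^2}^2\le\int\sum_{i<j}g_ig_j(\partial_{ij}f_n)^2\le T\int\sum_ig_i(\partial_if_n)^2 .$$
If $n\le M/2$ and $k>M-n$, then $k(k+n)\ge M^2/2$. Lemma 3.1 concludes the proof. ∎

## 4 Truncation error in the frictionless market

The kernels of a European payoff are constant, so $H_M=\sum_{n\le M}a_nh_n(W_1)$. Since $\int_0^1W_tdt=\int_0^1(1-t)dW_t$, the kernels of an Asian payoff are multiples of $f^0_n$, where
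$$f^j_n(t_1,\dots,t_n)=(1-t_n)^j\prod_{i=1}^n(1-t_i).$$
Only the chaoses with $n\le M/2$ are represented exactly. The next lemma shows that the regression in effect captures all those with $n\le\varrho M$, where
$$\varrho=\frac{3\sqrt5-5}{2}\approx0.854 .$$

**Lemma 4.1.** *Let $j\in\{0,1\}$, let $(d_n)$ have index $s$ and constant $c_*$, and let $G=\sum_{n\ge1}d_nI_n(f_n^j)/\|f_n^j\|_{L^2}$. Then*
$$\|G-\Pi_MG\|^2\sim c_*(\varrho M)^{-s},\qquad \|\Pi_MG-\Pi_{M-1}G\|^2=O(M^{-s-1}).$$

*Proof.* See Section 7.1. ∎

**Lemma 4.2.** *For the one-touch and the look-back, $\|H-H_M\|^2\le CM^{-s}$.*

*Proof.* See Section 7.2. ∎

**Proposition 4.3.** *For European payoffs, $L_M^0\sim\frac\lambda2c_*M^{-s}$. For Asian payoffs, $L^0_M\sim\frac\lambda2c_*(\varrho M)^{-s}$. For the one-touch and the look-back, $L_M^0\asymp M^{-s}$.*

*Proof.* Only the last lower bound is not covered above. It follows from $\|H-H_M\|\ge\|\pi_{>M}H\|$ and Lemma 5.2 below. ∎

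## 5 Truncation error with market impact

### 5.1 Temporary impact

In this subsection $\nu=0$. We associate with $H$ the payoff
$$\mathbf KH=\int_0^1\mathbb E\Big[\int_t^1\Delta^H_r\,dr\,\Big|\,\mathcal F_t\Big]dW_t .$$
The operator $\mathbf K$ and its adjoint vanish on constants and preserve each chaos. They act on kernels by
$$\mathbf Kf=\int_{t_n}^1f(t_1,\dots,t_{n-1},r)\,dr,\qquad \mathbf K^*f=\int_{t_{n-1}}^{t_n}f(t_1,\dots,t_{n-1},r)\,dr. \tag{5.1}$$
For fixed $t_1,\dots,t_{n-1}$, both have norm at most $1-t_{n-1}$. By Lemma 3.1, both map $\mathcal S_m$ into $\mathcal S_{m+1}$.

Let $\mathcal A_M$ be the set of $\theta\in\mathcal A$ such that $\theta_t$ has chaos order less than $M$ for almost every $t$. It contains every admissible speed that is linear in the signature of $(t,W_t)$ of order $M-1$, with deterministic time-dependent coefficients.

**Theorem 5.1.** *Let $\nu=0$, $H\in L^2(\mathcal F_1)$ and $M\ge2$. Put $r_M=H-H_M$ and $\mathbf A=I+\kappa^2\mathbf K\mathbf K^*$. Then*
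$$L_M=\frac{\lambda\kappa^2}{2}\big\langle\mathbf Kr_M,\mathbf A^{-1}\mathbf Kr_M\big\rangle\le L_M^0, \tag{5.2}$$
$$\Big|\sqrt{\tfrac{2L_M}{\lambda\kappa^2}}-\|(I-\Pi_M)\mathbf KH\|\Big|\le\kappa\|(I-\Pi_M)\mathbf K^*\mathbf KH\|+(1+\kappa)\|H_{M+2}-H_{M-2}\|, \tag{5.3}$$
$$L_M\ge\inf_{\mathcal A_M}\mathcal L_H\ge\frac{\lambda\kappa^2}{2(1+\kappa^2)}\|\pi_{>M}\mathbf KH\|^2. \tag{5.4}$$

*Proof.* Identify each process in $\mathcal A$ with its integral against $W$. Then $X^\theta=X_0+\mathbf K^*\theta$, and
$$J_H(\theta)=-\eta\big(\|\theta\|^2+\kappa^2\|X_0+\mathbf K^*\theta-\Delta^H\|^2\big).$$
Completing the square gives
$$\theta^H=\kappa^2\mathbf A^{-1}\mathbf K(\Delta^H-X_0),\qquad\mathcal L_H(\theta)=\eta\big\langle\theta-\theta^H,\mathbf A(\theta-\theta^H)\big\rangle .$$
This yields the identity in (5.2). The inequality follows from $\kappa^2\mathbf K^*\mathbf A^{-1}\mathbf K=I-(I+\kappa^2\mathbf K^*\mathbf K)^{-1}$.

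The operator $\mathbf A$ preserves each chaos and satisfies $I\le\mathbf A\le(1+\kappa^2)I$. Hence $\theta^{H_M}\in\mathcal A_M$. Moreover, $\pi_{>M}(\theta^H-\theta)=\kappa^2\mathbf A^{-1}\pi_{>M}\mathbf KH$ for every $\theta\in\mathcal A_M$. This proves (5.4).

From $I-\kappa^2\mathbf K\mathbf K^*\le\mathbf A^{-1}\le I$ we get
$$\|\mathbf Kr_M\|-\kappa\|\mathbf K^*\mathbf Kr_M\|\le\sqrt{\tfrac{2L_M}{\lambda\kappa^2}}\le\|\mathbf Kr_M\|. \tag{5.5}$$
Let $\mathbf T$ be $\mathbf K$ or $\mathbf K^*\mathbf K$. Both $\mathbf T$ and $\mathbf T^*$ are contractions that map $\mathcal S_m$ into $\mathcal S_{m+2}$. Therefore
$$\mathbf Tr_M-(I-\Pi_M)\mathbf TH=\Pi_M\mathbf T(H_{M+2}-H_M)-(I-\Pi_M)\mathbf T(H_M-H_{M-2}).$$
The right-hand side has norm at most $\|H_{M+2}-H_{M-2}\|$. Inserting this in (5.5) gives (5.3). ∎

The operator $\mathbf K$ does not smooth the options written on an extremum.

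**Lemma 5.2.** *For the one-touch and the look-back, $\|\pi_{>M}H\|^2\ge\|\pi_{>M}\mathbf KH\|^2\ge cM^{-s}$.*

*Proof.* See Section 7.3. ∎

**Theorem 5.3.** *Let $\nu=0$ and $\eta>0$. As $M\to\infty$, the following hold.*

*(i) For European payoffs,*
$$\frac{L_M}{L_M^0}\sim\frac{2s}{s+2}\,\frac{\kappa^2}{M^2}.$$
*Moreover, $L_M\le\frac{2\kappa^2}{(M+2)(M+3)}L^0_M$ for all $M\ge2$ and every square-integrable function of $W_1$.*

*(ii) For Asian payoffs,*
$$\frac{L_M}{L_M^0}\sim\frac{s\,\Gamma(2/3)}{2(3s+2)}\,\frac{\kappa^2}{(\varrho M)^{2/3}}.$$

*(iii) For the one-touch and the look-back, $L_M\asymp L_M^0$.*

*In all three cases, $\inf_{\mathcal A_M}\mathcal L_H\asymp L_M$.*

*Proof.* Let $U_1<U_2$ be the two smallest of $n$ independent uniform variables on $[0,1]$.

(i) Under the uniform law on the simplex, $(1-t_n,1-t_{n-1})$ has the law of $(U_1,U_2)$. By (5.1),
$$\|\mathbf K\pi_nH\|^2=a_n^2\,\mathbb EU_1^2=\frac{2a_n^2}{(n+1)(n+2)},\qquad\|\mathbf K^*\mathbf K\pi_nH\|^2\le a_n^2\,\mathbb EU_2^4\le Ca_n^2n^{-4}.$$
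Since $r_M=\pi_{>M}H$, both claims follow from (5.5) and (2.2).

(ii) Under the law with density proportional to $(f_n^0)^2$, the pair $\big((1-t_n)^3,(1-t_{n-1})^3\big)$ has the law of $(U_1,U_2)$. Also $\mathbf Kf_n^0=\frac12f_n^1$. So $\mathbf KH$ has the form of Lemma 4.1 with $j=1$ and
$$d_n^2=\tfrac14a_n^2\,\mathbb EU_1^{2/3}=\tfrac14a_n^2\,\Gamma(5/3)\,n^{-2/3}(1+o(1)).$$
By (2.2) and that lemma,
$$\|(I-\Pi_M)\mathbf KH\|^2\sim\frac{\Gamma(5/3)}4\,\frac{s}{s+2/3}\,c_*(\varrho M)^{-s-2/3}.$$
It remains to check that the error terms in (5.3) are negligible. The variable $\mathbf K^*\mathbf K\pi_nH$ lies in $\mathcal S_{2n+2}$, and its squared norm is at most $a_n^2\,\mathbb EU_2^{4/3}\le Ca_n^2n^{-4/3}$. Hence $\|(I-\Pi_M)\mathbf K^*\mathbf KH\|^2=O(M^{-s-4/3})$. Lemma 4.1 with $j=0$ gives $\|H_{M+2}-H_{M-2}\|^2=O(M^{-s-1})$.

(iii) By (5.2), (5.4) and Lemmas 4.2 and 5.2,
$$cM^{-s}\le\inf_{\mathcal A_M}\mathcal L_H\le L_M\le L_M^0\le CM^{-s}.$$

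In cases (i) and (ii), the computations above show that $\|\pi_{>M}\mathbf KH\|^2\asymp L_M$. The last claim then follows from (5.4). ∎

**Remark 5.4 (Interpretation).** In (i) and (ii), the gain is the square of the typical time $1-t_n$ to maturity at which the delta of $H_M$ goes wrong. This time is $1/M$ for European payoffs and $M^{-1/3}$ for Asian payoffs. A trader who pays for speed hardly reacts to such a short-lived error. By contrast, an error about a past barrier crossing persists until maturity.

### 5.2 Permanent impact

When $\nu>0$, the running cost reads
$$\ell(a,y)=\eta(a-\alpha y)^2+\beta y^2,\qquad\beta=\frac\lambda2-\eta\alpha^2. \tag{5.6}$$
The trader now has a reason to trade in proportion to her current mishedge, however briefly it lasts. An error in the delta thus reaches her speed without being averaged. We assume
$$0<\nu^2<2\eta\lambda,\qquad \nu\kappa^2e^{\nu/\eta}<1, \tag{5.7}$$
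which holds for all sufficiently small $\nu>0$. The first condition makes $\ell$ positive definite, so the suprema below are finite.

**Theorem 5.5.** *Assume (5.7), and let $H$ be the at-the-money European call. There are $c,C>0$ such that, for all large $M$ and every $\theta\in\mathcal A$,*
$$cM^{-3/2}-\mathcal L_{H_M}(\theta)\ \le\ \mathcal L_H(\theta)\ \le\ C\big(M^{-3/2}\log M+\mathcal L_{H_M}(\theta)\big). \tag{5.8}$$
*In particular, suppose that $\theta^M$ is optimal for $H_M$, or optimal up to $o(M^{-3/2})$. Then, for large $M$ and with other constants,*
$$cM^{-3/2}\le\mathcal L_H(\theta^M)\le CM^{-3/2}\log M .$$
*Moreover, $|\sup J_H-\sup J_{H_M}|\le CM^{-3/2}\log M$.*

*Proof.* See Section 7.4. ∎

**Remark 5.6.** Since $\mathbb EH=\mathbb EH_M$, the last bound is also a bound on the error in the indifference price. The proof compares $\theta$ only with bounded strategies and with strategies that follow $\theta$ and then switch to a bounded speed. The theorem therefore also holds when $\mathcal A$ is restricted by a higher moment condition, as in Abi Jaber, Hainaut and Motte (2025). We do not know whether the logarithm is needed, and we do not treat other payoffs when $\nu>0$.

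## 6 Illustration

Abi Jaber, Hainaut and Motte (2025) use zero drift, $\sigma=2$, $T=0.2$, $\eta=\nu=0.001$, $\lambda=0.01$, $N=200$ and $M=5$. In the units of Remark 2.1,
$$\kappa^2=0.8,\qquad\frac{\nu^2}{2\eta\lambda}=\frac1{80},\qquad\nu\kappa^2e^{\nu/\eta}\approx0.22 .$$
If the permanent impact is set to zero, Theorem 5.3(i) gives $L_5\le L_5^0/35$ for every European payoff. Temporary impact alone thus produces a large improvement already at order five.

With the permanent impact included, (5.7) holds. By Theorem 5.5 and Proposition 4.3, the factor by which frictions reduce the loss on the at-the-money call then stays bounded as $M\to\infty$.

## 7 Proofs

### 7.1 Proof of Lemma 4.1

**Step 1: an orthonormal basis.** Put $x_i=1-t_{n+1-i}$, so that $x_1<\dots<x_{n+1}=1$, and put $y_i=x_i/x_{i+1}$. Lebesgue measure on the simplex becomes $\prod_iy_i^{i-1}dy_i$ on $(0,1)^n$, and $f_n^j=\prod_iy_i^{i+j}$. The polynomials of degree at most $k$ in $x$ are spanned by the monomials $\prod_iy_i^{k_i}$ with $0\le k_1\le\dots\le k_n\le k$.

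Let $(p^i_{k,l})_{l\ge k}$ be the orthonormalization of $y^k,y^{k+1},\dots$ in $L^2(y^{i-1}dy)$. Consider the products
$$\prod_{i=1}^np^i_{k_{i-1},k_i}(y_i),\qquad0=k_0\le k_1\le\dots\le k_n .$$
They are orthonormal, as one sees at the first index where two sequences differ. Each has degree at most $k_n$ in $x$. By counting, those with $k_n\le k$ span the polynomials of degree at most $k$. This is the classical Jacobi basis of the simplex (Dunkl and Xu, 2014).

**Step 2: an urn.** Müntz's distance formula (Borwein and Erdélyi, 1995, Section 4.2) states that, in $L^2(y^{i-1}dy)$,
$$\frac{\operatorname{dist}\big(y^a,\operatorname{span}\{y^m:k\le m<l\}\big)^2}{\|y^a\|^2}=\prod_{m=k}^{l-1}\Big(\frac{a-m}{a+m+i}\Big)^2 .$$
Take $a=i+j$ and set
$$q(i,k)=\Big(\frac{i+j-k}{2i+j+k}\Big)^2 .$$
The squared coefficient of $f^j_n/\|f_n^j\|_{L^2}$ on the basis element $(k_1,\dots,k_n)$ is then
$$\prod_{i=1}^n\Big[\big(1-q(i,k_i)\big)\prod_{m=k_{i-1}}^{k_i-1}q(i,m)\Big].$$
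Consider the walk that starts at $(1,0)$ and moves from $(i,k)$ to $(i,k+1)$ with probability $q(i,k)$, and to $(i+1,k)$ otherwise. Let $K_i$ be the height at which it leaves column $i$. The displayed product is the probability that $(K_1,\dots,K_n)=(k_1,\dots,k_n)$. By Lemma 3.1,
$$\|\Pi_MG-\Pi_{M-1}G\|^2=\mathbb E\sum_nd_n^2\mathbb 1_{\{n+K_n=M\}},\qquad\|G-\Pi_MG\|^2=\mathbb E\sum_nd_n^2\mathbb 1_{\{n+K_n>M\}}. \tag{7.1}$$
The sequence $n+K_n$ is strictly increasing, and $K_n\le n+j$. So the first sum has at most one nonzero term, whose index is at least $(M-1)/2$. This proves the second claim of the lemma.

**Step 3: a law of large numbers.** Let $z_m=k/m$, where $(i,k)$ is the position of the walk when $i+k=m$. The probability of an upward step is $\bar q(z_m)+O(1/m)$, where
$$\bar q(z)=\frac{(1-2z)_+^2}{(2-z)^2}.$$
This function is nonincreasing on $[0,1]$, with fixed point $z_*=(7-3\sqrt5)/2=1-\varrho$. Hence $E_m=m(z_m-z_*)$ satisfies $E_m(\bar q(z_m)-z_*)\le0$ and $|E_m|\le m$. It follows that $\mathbb EE_{m+1}^2\le\mathbb EE_m^2+C$, so $z_m\to z_*$ in probability.

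The second sum in (7.1) runs over $n>N_M$, where $N_M+1$ is the column of the walk when $i+k=M+1$. We have $N_M/M\to\varrho$ in probability and $N_M\ge M/2-1$. Dominated convergence gives the first claim. ∎

### 7.2 Proof of Lemma 4.2

Put
$$D^x_T=\mathbb 1_{\{x+\min_{[0,T]}W>0\}},\qquad Z_T=W_T-\min_{[0,T]}W .$$
By symmetry, it suffices to treat $D_1^b$ and $Z_1$. We approximate $D^x_T$ by a soft barrier. For $\gamma\ge1$, let
$$V(y)=\frac{\gamma^2}{1+e^{\gamma y}},\qquad Y=\int_0^TV(x+W_t)\,dt,\qquad F_T^x=e^{-Y}.$$

Let $\mathsf Q^D$, $\mathsf Q^N$ and $\mathsf Q^V$ be the semigroups of Brownian motion killed at $0$, reflected at $0$, and killed at rate $V$. Iterating Itô's formula, as in Veretennikov and Krylov (1976), shows that $D_T^x\psi(x+W_T)$, $\psi(Z_T)$ and $F^x_T\psi(x+W_T)$ have the kernels
$$f_n(g)=\mathsf Q_{g_0}\nabla\mathsf Q_{g_1}\cdots\nabla\mathsf Q_{g_n}\psi(x). \tag{7.2}$$
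Here $\mathsf Q$ is the corresponding semigroup, $x=0$ in the reflected case, and $\psi$ is bounded or Lipschitz. We write $R=\int_0^\infty e^{-g}\mathsf Q_g\,dg$, with the same superscripts.

**Step 1: random maturity.** For a family $F=(F_T)_{T>0}$ with kernels $f_n$, set
$$\|F\|_*^2=\int_0^\infty e^{-T}\|F_T\|^2dT=\sum_n\int_{(0,\infty)^{n+1}}f_n^2\,e^{-\sum g_i}dg .$$
For a word $w=\mathbf 1^{k_0}\mathbf 2\cdots\mathbf 2\mathbf 1^{k_n}$, write $|w|$ for its length and $n(w)=n$. Let $F^w$ be the coefficient of $f_n$ on the product of Laguerre polynomials $\prod_i\mathrm L_{k_i}(g_i)$. Then $\|F\|_*^2=\sum_w(F^w)^2$.

Suppose that the kernels are $C^1$ with polynomially bounded derivatives. The Laguerre equation and Bessel's inequality then give
$$\sum_w\big(|w|-n(w)\big)(F^w)^2\le\int_0^\infty e^{-T}\mathcal D_T(F_T)\,dT, \tag{7.3}$$
with equality for finite expansions.

Let $\mathsf B_{\mathbf 1}=I-R$ and $\mathsf B_{\mathbf 2}=\nabla R$, and let $\mathsf B_w$ be the product of these operators along $w$. Since $\int_0^\infty e^{-g}\mathrm L_k(g)\mathsf Q_gdg=R(I-R)^k$, the family (7.2) has coefficients $R\mathsf B_w\psi(x)$. For $\mathsf Q^D$ and $\mathsf Q^N$, Parseval's identity thus reads
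$$\sum_w\big(R\mathsf B_w\psi(x)\big)^2=R(\psi^2)(x). \tag{7.4}$$

**Step 2: error of the soft barrier.** Let $p_u(x,y)$ be the transition density of Brownian motion killed at rate $2V$, and let $G=\int_0^\infty e^{-u}p_u\,du$. By symmetry and the strong Markov property, $G(x,y)\le G(x,x)e^{-\sqrt2|x-y|}$.

For $x\ge0$, the function $v=G(x,\cdot)$ satisfies $\int\big(\frac12v'^2+(1+2V)v^2\big)=v(x)$. As $2V\ge\gamma^2$ on $(-\infty,0]$,
$$v(0)^2\le\frac1\gamma\int_{-\infty}^0(\gamma^2v^2+v'^2)\le\frac{2v(x)}{\gamma},\qquad v(x)^2\le2v(0)^2+4x\,v(x).$$
Together with the bound given by the free resolvent, this yields
$$G(x,x)\le\min\big(1,\ 4x+4/\gamma\big),\qquad x\ge0. \tag{7.5}$$

We claim that, uniformly in $x\in\mathbb R$,
$$\|D^x-F^x\|_*^2\le C/\gamma,\qquad\|D_1^x-F_1^x\|^2\le C/\gamma. \tag{7.6}$$
In the first norm, the event $\{D^x_T=0\}$ contributes at most $\|F^0\|_*^2=\int G(0,y)dy\le C/\gamma$. This uses the strong Markov property if $x>0$, and monotonicity in $x$ otherwise. On $\{D^x_T=1\}$ we use $(1-F)^2\le Y$. The kernel of $R^D$ is at most $2y$ and $R^D1(y)\le\sqrt2y$, so this event contributes at most
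$$R^D(V\,R^D1)(x)\le2\sqrt2\int_0^\infty y^2V(y)\,dy\le C/\gamma .$$

For the second bound, $D$ and $F$ are multiplicative and take values in $[0,1]$. Hence
$$\|D^x_1-F^x_1\|^2\le2\|D^x_t-F^x_t\|^2+2\int\|D^y_{1-t}-F^y_{1-t}\|^2\,\mathbb P(x+W_t\in dy).$$
For $t\in[1/2,1]$, the density of $x+W_t$ is at most $\sqrt2\phi(y-x)$. Averaging over these $t$ reduces the second bound to the first.

**Step 3: energy of the soft barrier.** We have $V'<0$ and $|V''|\le\gamma|V'|\le\gamma^2V$. Therefore
$$0\le\partial_xF\le\gamma Ye^{-Y},\qquad|\partial_x^2F|\le\gamma(1+Y)\,\partial_xF .$$
Since $\int\partial_xF\,dx\le1$, we obtain, on every path and for every $T$,
$$\int(\partial_xF)^2dx\le\gamma,\qquad\int(\partial_x^2F)^2dx\le C\gamma^3. \tag{7.7}$$

All derivatives of $V$ are bounded, so the kernels of $F^x$ are smooth on the closed orthant, with polynomially bounded derivatives. Fix $u<T$, and let $\tilde F^y$ be the copy of $F^y_{T-u}$ built on the increments of $W$ after $u$.

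For $u\in(t_i,t_{i+1})$, differentiating (7.2) in $g_i$ replaces $\mathsf Q^V_{g_i}$ by $\mathsf Q^V_{u-t_i}(\frac12\partial^2-V)\mathsf Q^V_{t_{i+1}-u}$. The resulting functions are the kernels of $F_u^x\,(\frac12\partial_y^2-V(y))\tilde F^y$ evaluated at $y=x+W_u$. Integration over $u$ produces the weights $g_i$. Thus
$$\mathcal D_T(F^x_T)=\int_0^T\Big\|F_u^x\big(\tfrac12\partial_y^2\tilde F^y-V(y)\tilde F^y\big)\big|_{y=x+W_u}\Big\|^2du .$$
The usual identity for the Malliavin derivative gives
$$\sum_nn\|\pi_nF_T^x\|^2=\int_0^T\big\|F_u^x\,\partial_y\tilde F^y|_{y=x+W_u}\big\|^2du .$$

The term containing $V(y)$ contributes at most $2\gamma^2\,\mathbb E[Ye^{-2Y}]\le\gamma^2$. In the other terms, the weight $(F_u^x)^2$ turns the law of $x+W_u$ into $p_u(x,y)dy$, and (7.7) applies.

At $T=1$ we use $p_u\le u^{-1/2}$ and get $\mathcal D_1(F^x_1)\le C\gamma^3$ and $\sum_nn\|\pi_nF_1^x\|^2\le C\gamma$. By (7.6) and Lemma 3.2,
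$$\operatorname{dist}(D_1^b,\mathcal S_M)^2\le C\big(\gamma^{-1}+\gamma M^{-1}+\gamma^3M^{-2}\big).$$
The choice $\gamma=\sqrt M$ proves the lemma for the one-touch.

Integrating instead against $e^{-T}dT$ and using (7.3) and (7.5), we get, for $x>0$,
$$\sum_wn(w)\big((F^x)^w\big)^2\le C\gamma,\qquad\sum_w|w|\big((F^x)^w\big)^2\le C\gamma^3(x+1/\gamma).$$
Let $u_w=R^D\mathsf B^D_w1$, so that $u_w(x)$ is the coefficient of $D^x$. We deduce from (7.6) that
$$\sum_{n(w)\ge N}u_w(x)^2\le CN^{-1/2},\qquad\mathcal T_m(x):=\sum_{|w|\ge m}u_w(x)^2\le C(x/m)^{1/4}. \tag{7.8}$$
For the first bound, take $\gamma=\sqrt N$. For the second, take $\gamma=(m/x)^{1/4}$ when $m^{-1/3}\le x\le m$. For other $x$, use $\mathcal T_m(x)\le R^D1(x)\le\min(1,\sqrt2x)$.

**Step 4: from the barrier to the look-back.** Let $\iota(y)=y$ and $\omega(y)=\sqrt2e^{-\sqrt2y}$, so that $R^N\psi(0)=\int_0^\infty\omega\psi$. The relation $\nabla\mathsf Q^N=\mathsf Q^D\nabla$ gives $(R^N\mathsf B^N_v\iota)'=u_v$ for every word $v$. Consequently,
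$$\mathsf B^N_{\mathbf 2v}\iota=u_v,\qquad\mathsf B^N_{\mathbf 1v}\iota=-\tfrac12u_v' .$$
Grouping words by their suffixes and applying (7.4), we find
$$\Xi_N:=\sum_{n(w)>N}(Z^w)^2=\sum_{n(v)=N}\int_0^\infty\omega u_v^2,$$
$$\Theta_m:=\sum_{|w|>m}(Z^w)^2=\sum_{|v|=m}\int_0^\infty\omega\big(u_v^2+\tfrac14u_v'^2\big).$$
Both sequences are nonincreasing. Summing the first identity over $[N,2N)$ and using (7.8) gives $\Xi_N\le CN^{-3/2}$.

For the second, put $\psi_v=\mathsf B_v^D1=u_v-\frac12u_v''$. Since $u_v(0)=0$ and $\omega''=2\omega$, integration by parts gives $\int\omega u_v\psi_v=\frac12\int\omega(u_v^2+u_v'^2)$. By the Cauchy–Schwarz inequality,
$$\Theta_m^2\le4\Big(\int\frac\omega y\sum_{|v|=m}u_v^2\Big)\Big(\int y\,\omega\sum_{|v|=m}\psi_v^2\Big).$$
Now $y\omega=\sqrt2R^D\omega$, the operator $R^D$ is symmetric, and $R^D\sum_{|v|=m}\psi_v^2=\mathcal T_m$ by (7.4). So the last factor equals $\sqrt2\int\omega\mathcal T_m\le Cm^{-1/4}$. Summing over $[m,2m)$ yields
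$$m\,\Theta_{2m}^2\le Cm^{-1/4}\int\frac\omega y\,\mathcal T_m\le Cm^{-1/2}.$$
Hence $\Theta_m\le Cm^{-3/4}$.

Let $Z'$ be the part of the expansion of $Z$ with $|w|\le M^2$ and $n(w)\le M/2$. Then $\|Z-Z'\|_*^2\le CM^{-3/2}$. By the equality case of (7.3),
$$\int_0^\infty e^{-T}\mathcal D_T(Z'_T)\,dT\le\sum_{m<M^2}\Theta_m\le CM^{1/2}.$$
Brownian scaling and Lemma 3.2 give
$$T\operatorname{dist}(Z_1,\mathcal S_M)^2=\operatorname{dist}(Z_T,\mathcal S_M(T))^2\le2\|Z_T-Z'_T\|^2+4TM^{-2}\mathcal D_T(Z'_T).$$
Integrating over $T\in[1/2,1]$ completes the proof. ∎

### 7.3 Proof of Lemma 5.2

The first inequality holds because $\mathbf K$ is a contraction on each chaos. For the second, we keep the notation of Section 7.2 and take $H=D_1^b$ or $H=Z_1$. For $0<t<1$, let $G_t$ be the delta of $\mathbf KH$ at time $t$, and put
$$\chi_t=\int_t^1\mathsf Q^D_{r-t}\nabla\mathsf Q^D_{1-r}1\,dr .$$
Since $\nabla\mathsf Q_r^D1(y)=2r^{-1/2}\phi(y/\sqrt r)$, the function $\chi_t$ is bounded, continuous and positive on $(0,\infty)$.

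The two deltas at time $r$ are $D^b_r\,\nabla\mathsf Q^D_{1-r}1(b+W_r)$ and $\mathsf Q^D_{1-r}1(Z_r)$. By the Markov property, we have respectively
$$G_t=D_t^b\,\chi_t(b+W_t)\qquad\text{and}\qquad G_t=\zeta_t(Z_t),\ \text{ where }\zeta_t'=\chi_t .$$

**Step 1: $G_t$ has a jump or a kink.** For $r\le t$, write $W_r=B_r+rz/\sqrt t$, where $B$ is a Brownian bridge and $z$ is an independent standard normal variable. Fix $B$ and regard $G_t$ as a function $g(z)$.

For the barrier, $D_t^b=\mathbb 1_{\{z>z_0\}}$ with $z_0=\max_{0<r\le t}\sqrt t(-b-B_r)/r$. On the event $\{\min B<-b\}$, which has positive probability, $z_0>0$. There $g$ is bounded and jumps at $z_0$ by $\chi_t(b+\sqrt tz_0)>0$.

For the look-back, $Z_t=\max_{r\le t}\big(-B_r+(t-r)z/\sqrt t\big)$ is convex and Lipschitz in $z$. Almost surely it is positive for every $z$, because $\limsup_{r\uparrow t}(-B_r)/(t-r)=\infty$. Since $-B$ is not concave, its concave majorant has an affine piece. For the corresponding value $z_0$, the maximum is attained at two distinct times. So $g$ is Lipschitz and has distinct one-sided derivatives at $z_0$.

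**Step 2: sensitivity to noise.** Let $O_\epsilon$ be the Ornstein–Uhlenbeck semigroup acting on $z$ alone, and let $\xi$ be standard normal. For $y\ne0$,
$$\epsilon^{1/4-s/2}\,(g-O_\epsilon g)(z_0+\sqrt\epsilon y)\longrightarrow g_0(y)-\mathbb Eg_0(y+\sqrt2\xi)\qquad\text{as }\epsilon\to0 .$$
Here $g_0$ is a nonzero multiple of $\mathbb 1_{\{y>0\}}$ for the barrier, and of $y_+$ for the look-back. The limit is nonzero, so Fatou's lemma in $(y,B,t)$ gives $\int_0^1\|G_t-O_\epsilon G_t\|^2dt\ge c\epsilon^s$ for small $\epsilon$.

Put $\mu_n=\|\pi_{n+1}\mathbf KH\|^2=\int_0^1\|\pi_nG_t\|^2dt$. The operator $O_\epsilon$ preserves the $n$th chaos and has spectrum in $[e^{-n\epsilon},1]$ there. Therefore
$$c\epsilon^s\le\sum_n(1-e^{-n\epsilon})^2\mu_n\le\epsilon^2\sum_{n<M}n^2\mu_n+\|\pi_{>M}\mathbf KH\|^2 .$$
By Lemma 4.2, $\sum_{n\ge N}\mu_n\le CN^{-s}$. As $s<2$, this implies $\sum_{n<M}n^2\mu_n\le CM^{2-s}$. Taking $\epsilon=\delta/M$ gives $\|\pi_{>M}\mathbf KH\|^2\ge(c\delta^s-C\delta^2)M^{-s}$, and a small $\delta$ concludes the proof. ∎

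### 7.4 Proof of Theorem 5.5

Write $\Delta(t,p)$ and $\Delta^M(t,p)$ for the deltas of $H$ and $H_M$, and put $\varepsilon=\Delta^M-\Delta$. We have $0\le\Delta\le1$ and $0\le\partial_p\Delta\le(2\pi(1-t))^{-1/2}$. The last bound has integral less than one over $[0,1]$.

**Step 1: good strategies are almost bounded.** We show that every $\theta\in\mathcal A$ can be written as $\tilde\theta+\dot U$, with $U_0=0$ and
$$|\tilde\theta|\le C,\qquad c\,\mathbb E\int_0^1\dot U^2\le\mathbb E\int_0^1\ell(\dot U,U)\le J_H(\tilde\theta)-J_H(\theta)\le\mathcal L_H(\theta). \tag{7.9}$$

By (5.7), $\alpha<\kappa$. Let $k_t=\kappa\tanh\big(\kappa(1-t)-\operatorname{artanh}(\alpha/\kappa)\big)$. Then $\dot k=k^2-\kappa^2$ and $k_t\ge k_1=-\alpha$. Differentiating $(k+\alpha)X^2$ shows that, for every path $X$ with square-integrable derivative,
$$\int_0^1\ell(\dot X,X)=\eta(k_0+\alpha)X_0^2+\eta\int_0^1(\dot X+kX)^2. \tag{7.10}$$
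Itô's formula gives $\mathbb E\int_0^1\nu\theta_t\Delta(t,P_t^\theta)dt=\mathbb E(P_1^\theta)_+-\mathbb E(W_1)_+$. Put $u=\theta+kX^\theta$. Up to a constant, $-J_H(\theta)$ is then $\mathbb E\big[\eta\int_0^1u^2+\Psi(\theta)\big]$, where
$$\Psi(\theta)=(P^\theta_1)_++\lambda\int_0^1\Big(\tfrac12\Delta(t,P^\theta_t)^2-X^\theta_t\Delta(t,P_t^\theta)\Big)dt .$$

Let $\tilde u$ be the projection of $u$ on $[-\Lambda,\Lambda]$, and let $e=u-\tilde u$. Define $\tilde\theta$ by $\tilde\theta+kX^{\tilde\theta}=\tilde u$, and set $U=X^\theta-X^{\tilde\theta}$. Then $\dot U+kU=e$, and
$$|X^{\tilde\theta}|\le\exp(\alpha)(|X_0|+\Lambda),\qquad|U|\le\exp(\alpha)\int_0^1|e| .$$
Hence
$$|\Psi(\theta)-\Psi(\tilde\theta)|\le\Big[\nu+\lambda+\lambda\nu\big(1+\exp(\alpha)(|X_0|+\Lambda)\big)\Big]\exp(\alpha)\int_0^1|e| .$$
By (5.7), $\lambda\nu\exp(2\alpha)<2\eta$. We can thus fix $\Lambda$ so that the right-hand side is at most $2\eta\Lambda\int_0^1|e|$. Since $u^2-\tilde u^2=e^2+2\Lambda|e|$, we get $J_H(\tilde\theta)-J_H(\theta)\ge\eta\,\mathbb E\int_0^1e^2$. Applying (7.10) to $U$ proves (7.9).

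**Step 2: processes with bounded drift.** Let $\bar P$ start at $0$ and be the sum of a Brownian motion and an adapted drift whose rate is bounded by a fixed constant. Then
$$cr\le\mathbb P(|\bar P_t|\le r\sqrt t)\le Cr,\qquad r,t\in(0,1]. \tag{7.11}$$
Indeed, by Tanaka's formula and Skorokhod's lemma, $|\bar P_t|$ lies between the two variables $\max_{v\le t}\big(\bar W_t-\bar W_v\pm C(t-v)\big)$, for some Brownian motion $\bar W$. After time reversal and scaling, it remains to note that $\max_{v\le1}(W_v\pm Cv)$ has a density that is bounded above and below on $[0,1]$.

**Step 3: the error in the delta.** Put $y=p/\sqrt t$ and $\rho_t=t^{M/2}M^{-1/2}$. For $0<t<1$ and $M\ge3$, we claim that
$$|\Delta^M-\tfrac12|\le C\sqrt M|y|e^{y^2/2}, \tag{7.12}$$
$$|\varepsilon|\le C\min(1,\rho_t/|y|)\ \text{ for }|y|\le1,\qquad\int_{|y|>1}\varepsilon^2\phi(y)\,dy\le C\rho_t^2. \tag{7.13}$$

We use three facts about $h_i$ for even $i\ge2$:

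- $h_i(0)^2\le Ci^{-1/2}$, by Example 2.3.
- $|h_i(y)|\le|h_i(0)|e^{y^2/2}$, because $h_i(y)e^{-y^2/2}$ is, up to sign, the Fourier transform of a positive measure.
- $h_i(y)^2e^{-y^2/2}\le\frac43h_i(0)^2$ for $y^2\le i$. Indeed, with $v=h_ie^{-y^2/4}$, the Hermite equation shows that $v'^2+(i+\frac12-\frac{y^2}4)v^2$ decreases on $(0,\infty)$.

The first and third facts, together with $\int h_i^2\phi=1$, give $\int_{|y|>1}y^{-2}h_i^2\phi\le Ci^{-1/2}$.

By Example 2.3,
$$\Delta=\frac12+\phi(0)\sum_{j\text{ odd}}t^{j/2}\,\frac{h_{j-1}(0)}{\sqrt j}\,h_j(y),$$
and $\Delta^M$ retains the terms with $j<M$. Since $\Delta^M(t,0)=\frac12$ and $h_j'=\sqrt jh_{j-1}$, the first two facts give (7.12).

Let $m$ be the smallest odd integer with $m\ge M$. The recurrence $yh_j=\sqrt{j+1}h_{j+1}+\sqrt jh_{j-1}$ gives
$$-\frac{y\,\varepsilon}{\phi(0)}=t^{m/2}h_{m-1}(0)h_{m-1}(y)-\sum_{j\ge m,\ j\text{ odd}}t^{j/2}\Big(1-t+\frac1j\Big)h_{j+1}(0)h_{j+1}(y).$$
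Each product $h_i(0)h_i(y)$ is $O(i^{-1/2})$ uniformly on $|y|\le1$. After division by $y$, it is also $O(i^{-1/2})$ in $L^2(\mathbb 1_{\{|y|>1\}}\phi)$. Moreover,
$$\sum_{j\ge m,\ j\text{ odd}}t^{j/2}(1-t+1/j)\,j^{-1/2}\le C\rho_t .$$
This proves (7.13), using (7.12) to bound $\varepsilon$ by a constant when $|y|\le M^{-1/2}$.

Now let $\bar P$ be as in Step 2. We use (7.11) on $\{|y|\le1\}$. On the complement, we use Girsanov's theorem and the Cauchy–Schwarz inequality. This gives
$$\mathbb E\int_0^1|\varepsilon(t,\bar P_t)|\,dt\le C\int_0^1\rho_t\big(1+\log(1/\rho_t)\big)dt\le CM^{-3/2}\log M. \tag{7.14}$$

**Step 4: the lower bound.** We show that no strategy serves both payoffs near maturity. We may assume $\mathcal L_{H_M}(\theta)<\infty$. Fix $\delta\in(0,1)$, and put $\tau=\delta/M$ and $t_0=1-\tau$. Constants in this step do not depend on $\delta$. Let
$$A=\big\{|P^{\tilde\theta}_{t_0}|\le\sqrt\tau/2,\ \ \nu|U_{t_0}|\le\sqrt\tau/2\big\}\in\mathcal F_{t_0}.$$
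By (7.9), (7.11) and Chebyshev's inequality,
$$\mathbb P(A)\ge c\sqrt\tau-C\mathcal L_H(\theta)/\tau. \tag{7.15}$$

On $A$, the inventory $x=X^\theta_{t_0}$ is bounded and the price $p=P^\theta_{t_0}$ satisfies $|p|\le\sqrt\tau$. Put $d_t=\Delta(t,p+W_t-W_{t_0})$ and
$$\Sigma=\beta\int_{t_0}^1\big[(x-d_t)^2+(x-\tfrac12)^2\big]dt,\qquad\Upsilon=\frac{\eta\alpha^2}2\int_{t_0}^1(d_t-\tfrac12)^2dt .$$
Then $\Sigma+\Upsilon\le C\tau$. By scaling, $\tau^{-1}\mathbb E[\Upsilon|\mathcal F_{t_0}]$ is a continuous positive function of $p/\sqrt\tau$. So $\mathbb E[\Upsilon|\mathcal F_{t_0}]\ge c\tau$ on $A$.

For a continuation $a$ of $\theta$ on $[t_0,1]$, let $\mathcal C(a)$ and $\mathcal C_M(a)$ be the pathwise costs on that interval for $H$ and $H_M$. Call $a$ *slow* on a given path if $\int_{t_0}^1a^2\le C_1\tau$. Since $\ell$ is positive definite, we can choose $C_1$ so that, on $A$:

- any continuation that is not slow satisfies $\mathcal C(a)\ge\Sigma+\Upsilon$;
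- the continuations $a^1_t=\alpha(x-d_t)$ and $a^2_t=\alpha(x-\frac12)$ are slow.

Along a slow continuation, $|X_t-x|\le C\tau$. Therefore
$$\int_{t_0}^1(\Delta(t,P_t)-d_t)^2dt\le\int_{t_0}^1|\Delta(t,P_t)-d_t|\,dt\le C\tau^{3/2}.$$
For large $M$, (7.12) also gives
$$|\Delta^M(t,P_t)-\tfrac12|\le\varpi:=C\sqrt M\,\bar p\,e^{\bar p^2},\qquad\bar p=2\sqrt\tau+\max_{t_0\le t\le1}|W_t-W_{t_0}| .$$
The variable $\varpi$ is independent of $\mathcal F_{t_0}$, and $\mathbb E\varpi^2\le CM\tau=C\delta$. By the Cauchy–Schwarz inequality, slow continuations satisfy
$$\Big|\mathcal C(a)-\int_{t_0}^1\ell(a,x-d)\Big|+\Big|\mathcal C_M(a)-\int_{t_0}^1\ell(a,x-\tfrac12)\Big|\le\mathcal E:=C\tau(\tau^{1/4}+\varpi+\varpi^2).$$
Now use (5.6) and the inequality $v^2+w^2\ge\frac12(v-w)^2$. On $A$, whether or not $\theta$ is slow,
$$\mathcal C(\theta)+\mathcal C_M(\theta)\ge\Sigma+\Upsilon-\mathcal E,\qquad\mathcal C(a^1)+\mathcal C_M(a^2)\le\Sigma+2\mathcal E .$$

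Compare $\theta$ with the strategy that switches to $a^1$ on $A$ for the payoff $H$, and with the one that switches to $a^2$ on $A$ for $H_M$. We obtain
$$\mathcal L_H(\theta)+\mathcal L_{H_M}(\theta)\ge\mathbb E\big[\mathbb 1_A(\Upsilon-3\mathcal E)\big]\ge\tau\,\mathbb P(A)\big(c-C\tau^{1/4}-C\sqrt\delta\big).$$
Fix $\delta$ so small that the last factor is at least $c/2$. Inserting (7.15) gives the lower bound in (5.8).

**Step 5: the upper bound.** With $\Delta$ and $\varepsilon$ evaluated along $P^\theta$,
$$J_{H_M}(\theta)-J_H(\theta)=\mathbb E\int_0^1\Big[\big(\lambda(X^\theta-\Delta)-\nu\theta\big)\varepsilon-\frac\lambda2\varepsilon^2\Big]dt. \tag{7.16}$$

We first bound $\sup J_{H_M}$ from below. By (7.9), there is a strategy $\theta^\circ$, bounded independently of $M$, with $\mathcal L_H(\theta^\circ)\le M^{-2}$. Let $\theta'$ follow $\theta^\circ$ until the process
$$\exp\Big(\nu\int_0^t\theta^\circ dW+\frac{\nu^2}2\int_0^t(\theta^\circ)^2\Big)$$
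reaches $\sqrt M$, and vanish afterwards. The supremum of this process has a bounded fourth moment, so stopping occurs with probability at most $CM^{-2}$. The running costs for $H$ are bounded, so $\mathcal L_H(\theta')\le CM^{-2}$.

By Girsanov's theorem, the law of $P^{\theta'}$ is at most $\sqrt M$ times Wiener measure. Then (7.13) gives, along $P^{\theta'}$,
$$\mathbb E\int_0^1\varepsilon^2\le C\,\mathbb E\int_0^1|\varepsilon|+C\sqrt M\int_0^1\rho_t^2\,dt .$$
Together with (7.14) and (7.16), this yields
$$\sup J_{H_M}\ge\sup J_H-CM^{-3/2}\log M. \tag{7.17}$$

Now take any $\theta$ with $J_{H_M}(\theta)>-\infty$, and decompose it as in (7.9). The integrand in (7.16) equals
$$\big(\lambda(X^{\tilde\theta}-\Delta)-\nu\tilde\theta\big)\varepsilon+\ell(\dot U,U)-\ell(\dot U,U-\varepsilon).$$
The first term is at most $C|\varepsilon|$. Since $\ell$ is positive definite and $\int U^2\le\int\dot U^2$, there is $c_1\in(0,1)$ with
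$$\int_0^1\ell(\dot U,U-\varepsilon)\ge c_1\int_0^1\big(\ell(\dot U,U)+\varepsilon^2\big).$$
The function $C|\varepsilon|-c_1\varepsilon^2$ is at most a multiple of $|\varepsilon|\wedge1$. By (7.9),
$$J_{H_M}(\theta)-J_H(\theta)\le(1-c_1)\mathcal L_H(\theta)+C\,\mathbb E\mathcal I,\qquad\mathcal I=\int_0^1\big(|\varepsilon(t,P^\theta_t)|\wedge1\big)dt. \tag{7.18}$$

It remains to bound $\mathbb E\mathcal I$. Let $\sigma_n$ be the first time at which $\int_0^t\dot U^2$ reaches $n$, capped at $1$. Let $\mathcal I_n$ be the integral $\mathcal I$ stopped at $\sigma_n$. Let $\mathbb Q_n$ be the Girsanov measure under which $W+\nu U_{\cdot\wedge\sigma_n}$ is a Brownian motion.

The relative entropy of $\mathbb P$ with respect to $\mathbb Q_n$ is at most $\frac{\nu^2}2\mathbb E\int\dot U^2\le C\mathcal L_H(\theta)$. Under $\mathbb Q_n$, the price agrees up to $\sigma_n$ with a process of bounded drift $\nu\tilde\theta$. Since $0\le\mathcal I_n\le1$, the entropy inequality and (7.14) give, for every $a>0$,
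$$a\,\mathbb E\mathcal I_n\le C\mathcal L_H(\theta)+\log\mathbb E^{\mathbb Q_n}e^{a\mathcal I_n}\le C\mathcal L_H(\theta)+Ce^aM^{-3/2}\log M .$$
Let $n\to\infty$ and take for $a$ a large constant. Then (7.18) becomes
$$J_{H_M}(\theta)\le\sup J_H-\frac{c_1}2\mathcal L_H(\theta)+CM^{-3/2}\log M .$$
Combined with (7.17), this proves the upper bound in (5.8) and the estimate on the values. ∎
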